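# Removing the Bias Again: The Limit of Repeated Debiasing in Trust Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mishra and Bhattacharya compute the bias of each node in a trust network and remove it by shrinking the ratings that share its sign. We ask whether the resulting network is unbiased, and what happens when the removal is repeated. A biased network stays biased after any finite number of rounds, but its weights always converge. If all weights are non-negative, the limit is the largest unbiased rescaling of the raters and can be found in polynomial time. Negative weights change the answer completely. For networks with weights in $\{-1,0,1\}$, no algorithm whose running time is bounded by a fixed tower of exponentials can tell whether the limiting prestige of a node is $0$ or $1$. This lower bound is unconditional. No such tower bounds the number of rounds needed to approach the limit either. The hard networks use neutral ratings and an exact symmetry.

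**Categories and Subject Descriptors:** H.2.8 [Database Applications]: Data Mining; F.2.2 [Nonnumerical Algorithms and Problems]

**General Terms:** Algorithms, Theory

**Keywords:** Trust-based networks, Bias, Prestige, Signed networks, Non-elementary complexity

## 1. INTRODUCTION

On sites such as Epinions and Slashdot, users rate one another, and some are far more generous than others. The method of Mishra and Bhattacharya [13] corrects for this. It assigns each rater a bias, shrinks her positive ratings if the bias is positive, and shrinks her negative ratings if it is negative. The prestige of a node is the mean of the corrected ratings it receives.

The corrected ratings form a new trust network. In [13], this network is proposed as the input to trust propagation and link classification, and is tested against balance theory. We may therefore measure its bias as well. If some is left, it is natural to remove that too, and to continue. Every round is a well-behaved fixed-point computation, and no weight ever grows in absolute value or changes sign. One would expect the outcome to be easy to describe.

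This expectation is correct for networks without distrust. There the limit is the solution of a linear program (Theorem 2). When the weights are positive and the raters are connected through common targets, it is given by the stationary distribution of a random walk.

Our main result is that the expectation fails for signed networks, the setting for which the method was designed. Approximating the limiting prestige with error below $1/2$ is not possible in elementary time, even with weights in $\{-1,0,1\}$ (Theorem 3). The one-sided correction sends positive and negative bias along different edges, which is enough to compute. The obstacle is that a rater wears down her own ratings as she computes, so her behaviour drifts. We use this drift to build a timer that turns an amount $\varepsilon$ of bias into an amount at most $e^{-c/\varepsilon}$. A few timers in series produce so little bias that it can run a very long computation with negligible wear.

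Section 2 reviews earlier work, and Section 3 defines the process. Section 4 proves convergence and treats non-negative networks. Section 5 proves the lower bound. Section 6 gives an extension and the limits of the results, and Section 7 concludes.

## 2. RELATED WORK

Li et al. [8] placed bias and prestige in a general framework of contractions. Mishra [12] studied an additive correction, and Kumar et al. [6] introduced the related fairness and goodness scores. Each of these works computes one fixed point for one network, with exponentially decreasing error. The closest hardness results we know are due to Lizurej et al. [9], who show that optimally manipulating fairness and goodness is NP-hard and W[2]-hard. We have found no study of repeated debiasing. Our lower bound involves no adversary and needs no complexity assumption.

The random walk in Theorem 2 is that of accelerated spectral ranking [1], which builds on [10, 15]. What is new is that debiasing converges to it. The proof adapts the least-action argument for the divisible sandpile [7].

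Other simple processes are known to be hard to predict. Sandpiles are P-complete to predict in three dimensions [14] and have undecidable halting problems on the infinite lattice [3]. Predicting the outcome of $k$-means is PSPACE-hard [16]. Simulating a machine with a clock and alternately updated registers is due to Branicky [2]; see [4] for robust versions. Representing negation by a mirrored copy is standard, and Smale [17] likewise embedded arbitrary dynamics in an invariant subset of a monotone system. The realization inside a trust network and the timer are the new ingredients here.

## 3. REPEATED DEBIASING

### 3.1 Definitions

A trust network has edge weights $w_{ij}\in[-1,1]$. An edge of weight $0$ is a neutral rating and differs from a missing edge. Let $O(i)$ be the set of nodes that $i$ rates and $I(j)$ the set of nodes that rate $j$. A *rater* is a node with $O(i)\ne\emptyset$. Let $\mu_j(w)$ be the mean rating that $j$ receives.

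The bias $b$, the corrected weights $w'$ and the prestige $d$ of [13] are defined by

$$b_i=\frac{1}{2|O(i)|}\sum_{j\in O(i)}(w_{ij}-d_j),\qquad w'_{ij}=w_{ij}\bigl(1-\max\{0,b_i\,\mathrm{sign}(w_{ij})\}\bigr),\qquad d_j=\mu_j(w').\tag{1}$$

These equations have a unique solution with $|b_i|\le1$, since they define a contraction with constant $1/2$ [13]. The network is *unbiased* if $b=0$.

A *round* of debiasing solves Eq. (1) and replaces $w$ by $w'$. Starting from $w^0=w$, we obtain $w^1,w^2,\dots$. The prestige found in round $t$ is $d^t=\mu(w^t)$.

Table 1 shows an example. Rater 1 gives $0.4$ and $0.8$ to nodes $a$ and $b$. Rater 2 gives $0.2$ and $0.25$ to nodes $b$ and $c$. The ratings are consistent with the order $a<b<c$ if rater 1 uses a scale four times as large. One round puts $c$ last, while the limit recovers the order.

| | $a$ | $b$ | $c$ |
|---|---|---|---|
| Mean rating | 0.4 | 0.5 | 0.25 |
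| One round | 0.3625 | 0.4625 | 0.25 |
| Limit | 0.1 | 0.2 | 0.25 |

**Table 1: Prestige in the example.**

### 3.2 How bias moves

Define the *excess* of rater $i$ as

$$r_i(w)=\sum_{j\in O(i)}\bigl(w_{ij}-\mu_j(w)\bigr).$$

The excesses sum to zero. By the uniqueness in Eq. (1), a network is unbiased exactly when $r=0$.

Let $\delta_{ij}=w_{ij}-w'_{ij}$. Let $W_i$ be the total absolute weight of those edges of $i$ that have the sign of $b_i$.

OBSERVATION 1. *In every round,*

$$\sum_j\delta_{ij}=W_ib_i,\qquad r_i(w')=\bigl(2|O(i)|-W_i\bigr)b_i,\tag{2}$$

$$r_i(w')=r_i(w)-\sum_j\delta_{ij}+\sum_{j\in O(i)}\frac1{|I(j)|}\sum_{k\in I(j)}\delta_{kj}.\tag{3}$$

PROOF. The first identity restates the definition of $w'$. The second follows from $2|O(i)|b_i=\sum_j\delta_{ij}+r_i(w')$. Eq. (3) is the linearity of $r$. □

Thus the weight removed from an edge into $j$ leaves the excess of its owner and is shared equally among all raters of $j$.

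## 4. PROPERTIES OF THE PROCESS

Throughout, $\|\cdot\|$ is the $\ell_1$ norm.

### 4.1 Proof of convergence

THEOREM 1. *For every network, $\frac13\|r(w)\|\le\|r(w')\|\le\|r(w)\|$. In particular, a biased network is biased after every round. The weights converge to a limit $w^\infty$. In the limit, a rater of positive excess has no positive edge, and a rater of negative excess has no negative edge.*

PROOF. Let $s=\sum_iW_i|b_i|$. By Eq. (2), $r_i(w')$ and $\sum_j\delta_{ij}$ have the same sign, and $s\le\|r(w')\|$. Eq. (3) then gives $\|r(w')\|+s\le\|r(w)\|+s$ and $\|r(w)\|\le\|r(w')\|+2s$. This proves the two inequalities.

Each weight moves monotonically towards zero, so it converges. By Eq. (1), the bias of $i$ tends to $r_i(w^\infty)/(2|O(i)|)$. If this number is nonzero, the edges of $i$ that have its sign shrink geometrically. □

We call $d^\infty=\mu(w^\infty)$ the *limiting prestige*.

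### 4.2 The limit on non-negative networks

For $\alpha$ indexed by the raters, let $\alpha w$ have weights $\alpha_iw_{ij}$. Put $\omega_i=\sum_jw_{ij}$. We call the raters *connected* if they form a connected graph when any two that rate a common node are joined.

THEOREM 2. *Let $w\ge0$. The polytope $\{\alpha:0\le\alpha\le1,\ r(\alpha w)=0\}$ has a coordinatewise greatest element $\alpha^\infty$, and $w^\infty=\alpha^\infty w$. For rational weights, the limit is therefore computable in polynomial time.*

*Suppose also that all weights are positive and the raters are connected. Then $(|I(j)|\,d^\infty_j)_j$ is a positive multiple of the stationary distribution of the following walk: from a node $l$, choose $i\in I(l)$ uniformly and move to $j$ with probability $w_{ij}/\omega_i$.*

PROOF. We have $w^t=\alpha^tw$, where $\alpha^0=1$ and each round multiplies $\alpha_i$ by $1-\max\{0,b_i\}$. Let $\alpha^\infty=\lim\alpha^t$. A rater with no positive edge cannot have positive excess. Theorem 1 therefore gives $r(w^\infty)\le0$, and so $r(w^\infty)=0$.

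Put $M_{ik}=\sum_{j\in O(i)\cap O(k)}w_{kj}/|I(j)|$. Then

$$r_i(\alpha w)=\omega_i\alpha_i-\sum_kM_{ik}\alpha_k,\qquad \sum_iM_{ik}=\omega_k.$$

Let $\alpha$ lie in the polytope. Suppose that $t$ is the first round in which $z=\alpha^t-\alpha$ has a nonempty set $S$ of negative coordinates. Every $i\in S$ had positive bias in this round, so $r_i(w^t)>0$ by Eq. (2). But

$$\sum_{i\in S}r_i(w^t)=\sum_{i\in S}r_i(zw)\le\sum_{k\in S}z_k\Bigl(\omega_k-\sum_{i\in S}M_{ik}\Bigr)\le0,$$

a contradiction. Hence $\alpha^\infty$ is the greatest element. It is found by maximizing $\sum_i\alpha_i$.

Under the additional assumptions, the matrix $(M_{ik}/\omega_k)$ is irreducible and column-stochastic. Its positive stationary vector gives a positive point of the polytope, so $\alpha^\infty>0$. Zero excess means $\alpha_i^\infty\omega_i=\sum_{l\in O(i)}d^\infty_l$. Consequently

$$|I(j)|\,d^\infty_j=\sum_{i\in I(j)}\frac{w_{ij}}{\omega_i}\sum_{l\in O(i)}d^\infty_l,$$

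which is the stationarity equation of the walk. □

In the positive connected case, no rater can change the limiting ranking by rescaling her ratings. Moreover, if $w_{ij}=\gamma_i\theta_j$, then $d^\infty$ is proportional to $\theta$.

## 5. THE LIMIT ON SIGNED NETWORKS

Write $\exp_k$ for the $k$-fold exponential. A function is *elementary* if some $\exp_k$ bounds it.

THEOREM 3. *Let $L$ be a set of integers decidable in elementary time. For all large $n$, one can construct, in time polynomial in $n$, a network with $O(n^2)$ edges, weights in $\{-1,0,1\}$, and a node $j^*$ such that*

$$d^\infty_{j^*}=0\ \text{ if } n\in L,\qquad d^\infty_{j^*}=1\ \text{ if } n\notin L.$$

*Consequently, no elementary-time algorithm approximates the limiting prestige on such networks with error below $1/2$. Also, the number of rounds needed to come within less than $1/2$ of it is not elementary in the number of edges.*

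We first show that trust networks realize a class of flow circuits. We then describe a machine, a timer, and a device that passes the output of the timer to the machine.

### 5.1 Circuits

A *circuit* is a finite set $\mathcal V$ of *cells*. Each cell $v$ has two *sides* $\sigma\in\{+,-\}$. A side has a rational *nominal rate* $\kappa_{v\sigma}\in[0,1/(100|\mathcal V|)]$. It also has rational coefficients $\lambda_{uv\sigma}$, of either sign, with $\sum_u|\lambda_{uv\sigma}|\le1/2$.

One cell is the *source*. Another, with both rates zero, is the *trap*. A *scale* is an integer $Z\ge4$ for which all the numbers $E_{v\sigma}=4Z\kappa_{v\sigma}/(1+2\kappa_{v\sigma})$ and $E_{v\sigma}|\lambda_{uv\sigma}|$ are integers. Write $[x]_+=\max\{x,0\}$ and $[x]_-=\min\{x,0\}$.

LEMMA 1. *Given a circuit and a scale, one can construct a network with $O(|\mathcal V|Z)$ edges, weights in $\{-1,0,1\}$ and a node $j^*$. Its rounds determine numbers $x^t_v$, the contents of the cells, with the following properties.*

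*(a) Initially the source contains $1/Z$ and every other cell contains $0$. With outflows $f^t_{v\sigma}=k^t_{v\sigma}[x^t_v]_\sigma$,*

$$x_u^t+f^t_{u+}+f^t_{u-}=x_u^{t-1}+\sum_{v,\sigma}\lambda_{uv\sigma}f^t_{v\sigma}.\tag{4}$$

*The last sum is called the inflow of $u$.*

*(b) The actual rate $k^t_{v\sigma}\ge0$ is a continuous function of the nominal rate $\kappa$ and of the total absolute outflow $\Phi$ of that side before round $t$. It lies in $[\kappa-2\Phi,\kappa]$, and is strictly decreasing in $\Phi$ if $\kappa>0$.*

*(c) $d^t_{j^*}=\prod_{s\le t}(1-\beta_s)$, where $\frac12[x^s_{\rm trap}]_+\le\beta_s\le[x^s_{\rm trap}]_+$.*

PROOF. Create two raters $v,\bar v$ for each cell, and one more rater, the *sink*. We describe the edges at the unbarred raters. Everything is also added in mirror image, with bars exchanged and weights negated.

A *channel* of sign $\sigma$ from $v$ to $u$ is a new node rated $\sigma1$ by $v$ and $0$ by $u$. If $u=v$, it has only the first rating. Give $v$ exactly $E_{v\sigma}$ channels of sign $\sigma$. Of these, $E_{v\sigma}|\lambda_{uv\sigma}|$ lead to $u$ if the coefficient is positive, and to $\bar u$ if it is negative. The rest lead to the sink. Let the trap give rating $1$ to a new node $j^*$ that nobody else rates.

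All excesses are now multiples of $1/2$. We adjust them with *helpers*. A helper is a new rater with a channel of one sign to $v$ and a channel of the opposite sign to the sink. It changes the excess of $v$ by $\pm1/2$. Its own excess is zero and stays zero by Eqs. (2) and (3), so its edges never change. Use helpers to set the excess to $1$ at the source and $0$ at the other cells.

Each $v$ now has at most $(2|\mathcal V|+4)\max E+3\le Z$ outgoing edges. Raise its out-degree to $Z$ with neutral ratings of new nodes.

Put $x_v^t=r_v(w^t)/Z$. By uniqueness in Eq. (1), the mirror symmetry persists, so $\bar v$ always has the opposite bias and excess to $v$.

All channels of a side have equal weight. Let $W$ be their total absolute weight at the start of a round in which $b_v$ has sign $\sigma$. By Eq. (3), half of the removed weight $Wb_v$ is spread evenly over the targets of the channels. By Eq. (2), this amount divided by $Z$ is

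$$f^t_{v\sigma}=\frac{W}{4Z-2W}\,x_v^t.$$

A negative coefficient is realized by the mirror channels from $\bar v$ to $u$. This proves (a).

We have $W=E_{v\sigma}-2Z\Phi$. The rate $W/(4Z-2W)$ equals $\kappa$ at $W=E_{v\sigma}$, and its derivative in $W$ lies in $(0,1/Z]$. This proves (b). Part (c) is Eq. (2) for the trap, whose only nonzero edge leads to $j^*$. □

For a set of cells, let $M^t$ be its total absolute content and $\Theta^t$ its total absolute outflow. Let $J^t$ be the total absolute inflow from outside the set. Eq. (4) gives

$$M^t+\tfrac12\Theta^t\le M^{t-1}+J^t.\tag{5}$$

In particular, the total outflow of the circuit over all time is at most $2/Z$. So for large $Z$, every actual rate is at least $0.9$ times its nominal rate. We also need the following consequence of Eq. (4).

OBSERVATION 2. *If a cell starts empty, the total outflow of its positive side is at most the sum of the positive parts of its inflows.*

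PROOF. Sum the inequality $[x^t]_++f_+^t\le[x^{t-1}]_++[\text{inflow}]_+$ over $t$. □

### 5.2 A machine that tolerates small errors

A set decidable in elementary time is decided by a counter machine in an elementary number $s(n)$ of steps, with the input $n$ in a counter [11]. Fix such a machine for $L$.

LEMMA 2. *There are constants $\varepsilon_*,C>0$, a vector field $F$ independent of $n$, and integer vectors $\xi=\xi(n)$ of norm $O(n)$, with the following properties. Each component of $F$ is a rational combination of rational affine functions and their positive parts. Two coordinates $Y,N$, the flags, equal $-1$ in $\xi$. Call $Y$ right and $N$ wrong if $n\in L$, and conversely otherwise. If $0<h\le\varepsilon_*$ and*

$$y^i=y^{i-1}+hF(y^i)+e^i,\qquad \|y^0-\xi\|+\sum_i\|e^i\|\le\varepsilon_*,$$

*then $\|y^i\|\le C(n+hi)$ and the wrong flag is at most $-1/2$ for all $i$. The right flag is at least $hi/4$ whenever $hi\ge C\,25^{s(n)}$.*

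PROOF. Encode a configuration by the indicator vector of its state, followed by the counters. In state $a$, the machine tests a counter $c(a)$. It adds $\Delta_a^0$ to the configuration if the counter is zero, and $\Delta_a^1$ otherwise. These vectors have entries in $\{-1,0,1\}$ and vanish in the two halting states. Let $z_0,z_1,\dots$ be the run.

Put $\beta(x)=[2x-\frac12]_+-[2x-\frac32]_+$ and

$$\Gamma(X)=\sum_a\Bigl(\beta(X_a-X_{c(a)})\Delta_a^0+\bigl(\beta(X_a)-\beta(X_a-X_{c(a)})\bigr)\Delta_a^1\Bigr).$$

In this proof, "within" is meant coordinatewise. If $X$ is within $1/8$ of $z_k$, then $\Gamma(X)=z_{k+1}-z_k$. All entries of $\Gamma$ are bounded by an integer $\gamma$. Put $D=2\gamma+14$.

Let $\chi(x)=[x+1]_+-[x-1]_+-1$ and $\psi(a,\ell)=[a+\ell]_+-[\ell]_+$. The value $\psi(a,\ell)$ is $a$ times a number in $[0,1]$. This number is $1$ if $\ell\ge|a|$ and $0$ if $\ell\le-|a|$. We apply $\psi$ coordinatewise in $a$. The field and the initial vector are as follows, where $P_0$ is a large integer.

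| Coordinate | Component of $F$ | Value in $\xi$ |
|---|---|---|
| $p$ | $\chi(p)-3\chi(q)$ | $P_0$ |
| $q$ | $3\chi(p)+\chi(q)$ | $0$ |
| $X'$ | $X+\Gamma(X)-X'$ | $z_0$ |
| $X''$ | $\psi(X'-X'',\,q-D)$ | $z_0$ |
| $X$ | $\psi(X''-X,\,-q-D)$ | $z_0$ |
| $Y$ | $[X_{\rm accept}-\frac12]_+$ | $-1$ |
| $N$ | $[X_{\rm reject}-\frac12]_+$ | $-1$ |

Each step counts as $h$ units of time.

**The clock.** Start with $p=P$ large and $|q|\le2$. While $p\ge1$, the velocity of $q$ is at least $2$. So from time $2$ on we have $q\ge1$, and the velocity of $(p,q)$ is $(-2,4)$. The first step with $p<1$ comes at time $P/2+O(1)$. At that step $p\ge0$ and $q=2P+O(1)$.

The field of $(p,q)$ commutes with rotation by a right angle, so the argument repeats with $(q,-p)$ in place of $(p,q)$. Two such quarter-turns form a *half-turn*, which ends with $p=-4P+O(1)$ and $|q|\le2$. It lasts at most $2P$ and has $q\ge-3$ throughout. It contains an unbroken *long stretch*, of duration at least $P/4$, in which $q\ge2D$.

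The next half-turn is the same with signs reversed. Half-turn number $l=0,1,\dots$ therefore has $P/P_0$ between $3^l/2$ and $2\cdot5^l$.

**The registers.** Suppose $u^i=u^{i-1}+h\nu_i(a^i-u^i)+e^i$, with $\nu_i\in[0,1]$ and $a^i$ in an interval $\mathcal I$. Then

$$\operatorname{dist}(u^i,\mathcal I)\le\frac{\operatorname{dist}(u^{i-1},\mathcal I)+|e^i|}{1+h\nu_i}.\tag{6}$$

Assume for now that $X'-X''$ and $X''-X$ are within $D-3$ of zero. Then $X$ has zero velocity in even half-turns, and $X''$ has zero velocity in odd ones. In the long stretch, the other of these two registers has $\nu_i=1$.

Suppose that at the start of half-turn $2k$, both $X$ and $X''$ are within $\zeta_k\le1/16$ of $z_k$, and $X'$ is within $\gamma+2$ of $z_k$. Let $\delta_k$ be the sum of $\|e^i\|$ over this half-turn and the next. Let $X^*$ be the current value of $X$ plus $z_{k+1}-z_k$.

During half-turn $2k$, the vector $X+\Gamma(X)$ stays within $\delta_k$ of $X^*$. By Eq. (6), from the middle of the long stretch until the end of the half-turn, $X'$ is within $Ce^{-P/16}+C\delta_k$ of $X^*$. From the end of the stretch, the same holds for $X''$.

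During half-turn $2k+1$, the register $X''$ is held, and Eq. (6) brings $X$ within the same kind of bound of $X^*$. Meanwhile each coordinate of $X$ stays within $1/8$ of the interval between its values in $z_k$ and $z_{k+1}$. Hence $X'$ stays within $\gamma+2$ of $z_{k+1}$.

We may thus take $\zeta_{k+1}=\zeta_k+Ce^{-P/16}+C\delta_k$, with $C$ independent of $P_0$. These increments sum to less than $1/32$ for large $P_0$ and small $\varepsilon_*$, so the induction continues forever.

All three registers stay within $\gamma+5$ of $z_k$, so their differences stay within $D-4$. Their velocities are bounded by a constant times one plus these differences. For small $\varepsilon_*$, one step therefore changes the differences by at most $1$. This justifies the bound $D-3$ one step at a time.

**The flags.** The coordinate of $X$ for the wrong halting state never exceeds $1/8$, so the wrong flag has zero velocity. From time $O(25^{s(n)})$ on, the right flag has velocity at least $3/8$. All velocities are bounded, which gives the bound on $\|y^i\|$. □

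### 5.3 The timer

We now begin the circuit for input $n$. It depends on constants $K$, $\kappa_0$ and $\eta$, chosen in that order in Section 5.5, and has scale $Z\ge n^2$. Below, $n$ is large, and $c,C$ denote positive constants independent of $n$, $\eta$ and $Z$.

Put $\kappa_j=10^{-j}\kappa_0$. Unless stated otherwise, both sides of a cell have the same nominal rate, and connections leave the positive side.

The *timer cells* are $G_0,\dots,G_K$, of rate $\kappa_0$, and $A_j,B_j$, of rate $\kappa_j$, for $1\le j\le K$. The source is $G_0$. The coefficients are

$$G_{j-1}\to A_j:\ \tfrac1{10},\qquad G_{j-1}\to B_j:\ \tfrac2{10},\qquad A_j\to G_j:\ -\tfrac3{10},\qquad B_j\to G_j:\ \tfrac1{10}.$$

At first $A_j$ keeps $G_j$ negative. But $B_j$ carries twice as much, wears down more, and so empties slightly more slowly. Eventually it prevails. Let $\varepsilon_j$ be the total outflow of the positive side of $G_j$, so that $\varepsilon_0=1/Z$.

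LEMMA 3. *For $1\le j\le K$, we have $0<\varepsilon_j\le\exp(-c/\varepsilon_{j-1})$. Hence $0<\varepsilon_K\le1/\exp_K(n)$ for large $n$.*

PROOF. Write $\varepsilon=\varepsilon_{j-1}$, which is positive by induction. Let $\phi^s$ be the positive outflow of $G_{j-1}$ in round $s$. The cells $A=A_j$ and $B=B_j$ are never negative. Put $\Pi_A(s,t)=\prod_{\tau=s}^t(1+k_A^\tau)^{-1}$, and define $\Pi_B$ likewise. By Eq. (4), the inflow of $G_j$ in round $t$ is

$$\frac1{100}\sum_{s\le t}\phi^s\bigl(2k_B^t\,\Pi_B(s,t)-3k_A^t\,\Pi_A(s,t)\bigr).$$

**Upper bound.** Both rates lie in $[\kappa_j-\varepsilon,\kappa_j]$, so $\Pi_B/\Pi_A\le(1+\varepsilon)^{t-s+1}$. Since $2e^{1/4}/0.9<3$, the bracket is negative when $t-s+1\le1/(4\varepsilon)$. Otherwise it is at most $2\kappa_j(1+0.9\kappa_j)^{-(t-s+1)}$. Summing over $s$ and $t$ and using Observation 2 gives $\varepsilon_j\le\exp(-c/\varepsilon)$.

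**Positivity.** Fix $n$ and let $t\to\infty$. The timer cells of index less than $j$ receive nothing from the others, and their actual rates are at least $9\kappa_j$. By Eq. (5), $\phi^t=O((1+4.5\kappa_j)^{-t})$.

The total outflows of $A$ and $B$ are $\varepsilon/10$ and $\varepsilon/5$. By Lemma 1(b), their rates decrease to limits $k_B^\infty<k_A^\infty\le\kappa_j$. Choose $k$ strictly between these limits. Then $x_A^t=O((1+k_A^\infty)^{-t})$ and $x_B^t=\Omega((1+k)^{-t})$. So the inflow of $G_j$ is eventually positive and $\Omega((1+k)^{-t})$.

Suppose $G_j$ were never positive. Its absolute content would then eventually shrink by a factor of at least $1+0.9\kappa_0$ per round, and would bound the inflow of the next round. This is impossible, as $0.9\kappa_0>k$.

Finally, $1/\varepsilon_0\ge n^2$, and induction gives $1/\varepsilon_j\ge\exp_j(n)^2$ for large $n$. □

### 5.4 Shaping the output

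The output of $G_K$ is tiny, but we do not know its profile in time. Two more cells turn it into a short pulse.

Put $\rho=\kappa_{K+1}$. Add a cell $S$ of rate $\rho$ and a cell $H$ of rate $10\kappa_0$. The connections $G_K\to S$ and $S\to H$ have coefficient $1/10$. Also connect each side $\sigma$ of every timer cell to $H$ with coefficient $-\sigma/20$.

LEMMA 4. *There are a round $t_0\ge1$ and a number $a>0$ such that $H$ is not positive before round $t_0$, and its positive outflow $\phi^i$ in round $t_0+i-1$ satisfies*

$$\phi^i\le Ca(1+0.9\rho)^{-i}\quad(i\ge1),\qquad ca\le\sum_i\phi^i\le\varepsilon_K.$$

PROOF. Let $M^t$ and $\Theta^t$ refer to the set of timer cells. Then $9\rho M^t\le\Theta^t\le\kappa_0M^t$. Eqs. (4) and (5) give

$$(1+4.5\rho)M^t\le M^{t-1}\le(1+2\kappa_0)M^t.\tag{7}$$

The inflow of $H$ is $k_S^tx_S^t/10-\Theta^t/20$, which is negative whenever $x_S^t\le M^t$. By Lemma 3, $S$ becomes positive. It decays more slowly than $M^t$, so there is a first round $t_0$ with $x_S^{t_0}>M^{t_0}$.

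Put $a=M^{t_0}$. Then $x_S^{t_0}\le M^{t_0-1}+\kappa_0a\le2a$. For $i\ge0$ it follows that

$$M^{t_0+i}\le a(1+4.5\rho)^{-i},\qquad a(1+\rho)^{-i}\le x_S^{t_0+i}\le Ca(1+0.9\rho)^{-i}.$$

The content $x_H^t$ is the sum of its inflows in rounds $s\le t$, each discounted by $\prod_{\tau=s}^t(1+k^\tau)^{-1}$ with $k^\tau\in[9\kappa_0,10\kappa_0]$. The inflows before $t_0$ are negative. Hence $x_H^t\le0$ for $t<t_0$, and $x_H^{t_0+i}\le Ca(1+0.9\rho)^{-i}$.

By Eq. (7), the terms $\Theta^s/20$ contribute at most $CM^t$ in total. Keeping only the latest contribution of $S$, we obtain

$$x_H^{t_0+i}\ge ca(1+\rho)^{-i}-Ca(1+4.5\rho)^{-i}.$$

For a suitable constant $i$, this is at least a positive constant times $a$. The bound $\sum_i\phi^i\le\varepsilon_K$ is Observation 2, applied to $S$ and then to $H$. □

### 5.5 Proof of Theorem 3

**The remaining cells.** We first put the field of Lemma 2 into the form of Eq. (4). Add a coordinate $R$, with zero velocity and value $1$ in $\xi$, and multiply all constant terms by $R$. For each linear form $\ell$ whose positive part occurs, add a coordinate with initial value $\ell(\xi)$. Its velocity is $\ell$ applied to the velocities.

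Reading each positive part from its new coordinate, and using $y_v=[y_v]_++[y_v]_-$, we get a fixed rational field

$$\tilde F_u(y)=\sum_{v,\sigma}a_{uv\sigma}[y_v]_\sigma.$$

We keep the name $\xi$ for the extended vector.

Put $\kappa=\rho/10$ and $h=n^{-2}$. Create a *machine cell* of rate $\kappa$ for each coordinate, with $\lambda_{uv\sigma}=(1+\kappa)h\,a_{uv\sigma}/\kappa$. Connect $H$ to machine cell $u$ with coefficient $\xi_u/n^2$.

Finally, add the trap and a cell $Q$. The positive side of $Q$ has rate $\kappa$, and its negative side has rate $0$. Their coefficients are

$$Y\to Q:\ \eta,\qquad N\to Q:\ -\tfrac14,\qquad Q\to\text{trap}:\ \tfrac12,$$

where $0<\eta\le1/4$ is rational.

The number of cells depends only on the machine and on $K$. Choose a rational $\kappa_0$ small enough for the restriction on rates. The restriction on coefficients holds for large $n$. A fixed multiple of $n^2$ is a scale, so Lemma 1 gives a network with $O(n^2)$ edges.

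**Undoing the decay.** The machine cells are empty before round $t_0$. Put

$$\Lambda=n^{-2}\sum_{i\ge1}(1+\kappa)^{i-1}\phi^i,\qquad \alpha^i=\frac{(1+\kappa)^{i-1}\phi^i}{n^2\Lambda},\qquad y^i=\frac{(1+\kappa)^i}{\Lambda}\,x^{t_0+i-1},$$

where $x$ is restricted to the machine cells. By Lemma 4, $\sum_i\alpha^i=1$ and $\alpha^i\le C\theta^i$, with $\theta=(1+0.1\rho)/(1+0.9\rho)<1$.

By Eq. (5), the total outflow of the machine cells is at most $\varepsilon_K$. Their actual rates are therefore within $2\varepsilon_K$ of $\kappa$. Since $\tilde F$ is positively homogeneous, Eq. (4) becomes

$$y^0=0,\qquad y^i=y^{i-1}+h\tilde F(y^i)+\alpha^i\xi+e^i,\qquad\|e^i\|\le3\varepsilon_K\|y^i\|.\tag{8}$$

**The exact solution.** Let $\hat y$ solve Eq. (8) with $e=0$. It exists because $h\tilde F$ is a contraction. Its coordinate $R$ is $R^i=\sum_{l\le i}\alpha^l$, and each added coordinate remains equal to its linear form.

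Choose $i_1=O(\log n)$ with $1-R^{i_1}\le n^{-2}$. For $i\le i_1$, we have $\|\hat y^i\|\le2R^i\|\xi\|$, and so

$$\|\hat y^i-R^i\xi\|\le Chi\,R^i\|\xi\|=O\bigl(R^i\log n/n\bigr).$$

Thus both flags are at most $-R^i/2$ up to step $i_1$.

From step $i_1$ on, the original coordinates satisfy the hypothesis of Lemma 2. Indeed, the starting error is $O(\log n/n)$. The remaining terms $\alpha^i\xi$ sum to $O(1/n)$. Replacing $R^i$ by $1$ in the field costs $Ch\sum_i(1-R^i)=O(n^{-2})$.

Let $\tau=\lceil\max\{n,C\,25^{s(n)}\}\rceil$, with $C$ from Lemma 2, and let $T=i_1+n^2\tau$. The wrong flag of $\hat y^i$ is at most $-R^i/2$ for all $i$. At step $T$, the right flag is at least $\tau/4$, and $\|\hat y^T\|\le C\tau$.

**The effect of wear.** Eq. (8) gives $\|y^i\|\le2(\|y^{i-1}\|+\alpha^i\|\xi\|)$, so $\|y^i\|\le2^iR^i\|\xi\|$. It also gives

$$\|y^i-\hat y^i\|\le2\bigl(\|y^{i-1}-\hat y^{i-1}\|+3\varepsilon_K\|y^i\|\bigr),\quad\text{so}\quad\|y^i-\hat y^i\|\le6\varepsilon_K4^iR^i\|\xi\|.$$

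For large $n$, the number $4^T\|\xi\|$ is bounded by a tower whose height depends only on the machine. By Lemma 3, we can fix $K$ so that $\|y^i-\hat y^i\|\le R^i/4$ for all $i\le T$ and all large $n$.

Put $t^*=t_0+T-1$. We have shown that the cell of the wrong flag is not positive in any round up to $t^*$. The right flag of $y^T$ is at least $\max\{1,c\|y^T\|\}$.

**The case $n\in L$.** Up to round $t^*$, the inflow of $Q$ is non-negative, and in round $t^*$ it is positive. So the trap receives a positive amount. The trap has no outflow and never receives a negative amount. By Lemma 1(c), $d^\infty_{j^*}=0$.

**The case $n\notin L$.** Up to round $t^*$, the inflow of $Q$ is non-positive, and

$$x_Q^{t^*}\le-\tfrac{0.9\kappa}{4}\,x_N^{t^*}.$$

The absolute inflow from $H$ to the machine cells after round $t^*$ is at most

$$\Lambda(1+\kappa)^{-T}\|\xi\|(1-R^T)\le\Lambda(1+\kappa)^{-T}\le x_N^{t^*}.$$

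Their absolute content in round $t^*$ is at most $Cx_N^{t^*}$. By Eq. (5), all their later outflow is at most $Cx_N^{t^*}$. So $Q$ later receives at most $\eta Cx_N^{t^*}$ of positive inflow.

The negative side of $Q$ has no outflow. If we fix $\eta<0.9\kappa/(4C)$, then $Q$ stays negative forever, whatever the machine cells do after round $t^*$. The trap stays empty, and $d^\infty_{j^*}=1$.

**The consequences.** An approximation algorithm running in time $\exp_k$ would decide every elementary set in time $O(\exp_{k+1}(n))$. This contradicts the time hierarchy theorem [5].

For the number of rounds, let $L$ contain every integer and take $K$ as large as we please. The trap never contains more than $\varepsilon_K$. By Lemma 1(c), $d^t_{j^*}\ge1/2$ for all $t\le\exp_K(n)/2$, although $d^\infty_{j^*}=0$. □

## 6. EXTENSIONS

### 6.1 One distrustful rater

The description in Theorem 2 can be destroyed by a single negative edge.

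THEOREM 4. *Suppose that the raters are connected, that each gives only positive or only negative ratings, and that both kinds occur. Then $w^\infty=0$.*

PROOF. All edges of a rater shrink by a common factor. Let $S$ be the set of positive raters whose edges survive in the limit. By Theorem 1, $\sum_{i\in S}r_i(w^\infty)\le0$.

In the limit, members of $S$ give positive ratings and all other raters give non-positive ratings. So each node $j$ contributes

$$\sum_{i\in S\cap I(j)}\bigl(w^\infty_{ij}-\mu_j(w^\infty)\bigr)\ge0$$

to that sum. The inequality is strict if $j$ is rated from both inside and outside $S$. If $S$ is nonempty, connectivity provides such a node, a contradiction. The negative raters are handled symmetrically. □

Thus, in a connected positive network, one new user who gives one negative rating to an already rated node drives every prestige to zero.

### 6.2 Scope of the lower bound

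Theorem 3 is a worst-case statement about the exact process. Its networks use neutral ratings, an exact mirror symmetry and excesses that are exactly zero. It makes no claim about randomly perturbed weights, or about networks with weights $\pm1$ only.

Each level of the tower uses fresh cells, so the construction does not prove undecidability. We do not know whether the limiting prestige is computable on every signed network.

## 7. CONCLUSIONS

Removing the bias from a biased trust network never leaves it unbiased, but repeating the removal always converges. For non-negative weights, the limit is unbiased and computable in polynomial time. If the weights are positive and the raters connected, it is a spectral ranking. For weights in $\{-1,0,1\}$, both the cost of approximating the limit and the number of rounds needed to approach it are non-elementary in the worst case. Whether the limit is always computable, and whether small random perturbations make it tractable, remain open.
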